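\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\wfomc}{\ensuremath{\mathsf{WFOMC}}}
\newcommand{\iwfomc}{\ensuremath{\mathsf{IncrementalWFOMC}}}
\newcommand{\fotwo}{\ensuremath{\mathbf{FO}^2}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rexp}{\ensuremath{\mathbb{R}_{\exp}}}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\vd}{\boldsymbol{\delta}}
\newcommand{\Prn}{\mathrm{Pr}_n}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{A Limit Trichotomy for Quantifier-Free Two-Variable\\ Markov Logic with Linear Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

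\maketitle

\begin{abstract}
Inference in a two-variable Markov logic network over a linearly ordered domain takes time polynomial in the domain size $n$.
What happens to the inferred probabilities as $n$ grows?
We study networks whose formulas are quantifier-free, use two variables, and mention predecessor relations only in soft constraints.
For every such network and all real weights, we prove that the partition function agrees, up to a constant factor, with a function of $n$ definable in the real exponential field.
Consequently, the probability of every ground query tends to zero, tends to one, or eventually stays bounded away from both.
In the last case it need not converge.
For rational weights, one can decide which case occurs, provided that Schanuel's conjecture holds.
The trichotomy also holds, along residue classes of $n$, for monadic second-order queries about the order and the unary predicates.
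Once the network may contain unnested quantifiers, still with two variables, the trichotomy fails, and it is undecidable whether a probability tends to zero or to one.
\end{abstract}

\section{Introduction}
A Markov logic network (MLN) is written down once and defines a distribution for every domain size \citep{RD06}.
Lifted inference evaluates these distributions without grounding, usually by a reduction to weighted first-order model counting (\wfomc).
This takes time polynomial in the domain size for the two-variable fragment \fotwo{} \citep{VdB11,VMD14}.
\citet{TK23} proved that the same holds under a linear order axiom, using a dynamic program called \iwfomc.
Their result has since been extended to predecessors at any fixed distance \citep{Toth26}.

These algorithms treat one domain size at a time.
They do not tell us what a model predicts on all large domains, which matters whenever weights learned on a small domain are used on a large one \citep{Poole14,JS18,Mittal19}.
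Asymptotic results are available for particular families of networks without an order \citep{Kop25,TK26a,TK26b}.
Logicians have proved convergence laws for random words \citep{Lynch93}, but not under long-range interactions between the letters.
For full first-order logic, convergence fails on ordered graphs \citep{CHS87}, and asymptotic conditional probabilities are uncomputable \citep{GHK96}.
The order also brings a specific difficulty.
Without it, \wfomc{} in \fotwo{} is an explicit sum over a fixed number of integer variables \citep{Beame15}.
With it, we only have a recurrence.

In this paper, we describe the solution of that recurrence up to a constant factor.
We consider MLNs with quantifier-free two-variable formulas, where the order may be used freely and predecessor relations may be used in soft formulas.
We show that the partition function, and every entry in the table of \iwfomc, is within a constant factor of a function definable in the field of reals with exponentiation (Theorem~\ref{th:main}).
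Such functions cannot oscillate.
It follows that every ground query is almost surely false, almost surely true, or uncertain by a fixed margin on \emph{all} large domains, with no exceptional weights.
Under Schanuel's conjecture, there is an algorithm that tells these cases apart for rational weights (Theorem~\ref{th:ground}).
A periodic version of the trichotomy holds for monadic second-order queries about the order and the unary predicates (Theorem~\ref{th:mso}).

We also show where this behavior ends.
The constant factor cannot be improved to $1+o(1)$.
Moreover, if the formulas of the network may contain unnested quantifiers, then the network can simulate a counter machine (Theorem~\ref{th:undec}).
Its limiting probabilities then cannot even be approximated, although inference at each domain size is still polynomial.

Two ingredients of the proof may be useful elsewhere.
The first is that a random ordered world consists of boundedly many phases, inside which the long-range interactions ignore the order.
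This is a probabilistic counterpart of results on words with boundedly many blocks in nilpotent groups \citep{Stoll98,Bodart24}.
The second is that parametric integrals of non-negative definable functions are definable up to a constant factor.
Its proof adapts the asymptotic integration of \citet{Ros83} to functions with parameters.

\section{Background}
We write $[p]=\{1,\dots,p\}$ and use boldface for vectors.
The sum of the entries of $\V k$ is $|\V k|$, the $a$-th unit vector is $\vd_a$, and $\binom{|\V k|}{\V k}$ is the multinomial coefficient.
Distances between vectors are measured in the maximum norm unless stated otherwise.
We denote by $h_t$ the complete homogeneous symmetric polynomial of degree $t$, i.e., the sum of all monomials of degree $t$ in its arguments.

For non-negative quantities, $X\asymp Y$ means that $X/C\le Y\le CX$ for a constant $C>0$.
In particular, $X$ and $Y$ vanish together.

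\subsection{Markov Logic Networks with Linear Order}
Our language has equality, unary and binary predicates, and reserved predicates $\le$ and $Pred_1,\dots,Pred_\kappa$, where $\kappa\ge1$.
In every possible world, $\le$ is a linear order of the domain, and $Pred_d(x,y)$ holds exactly when $y$ is $d$ places after $x$.

An MLN is a finite set of constant-free formulas, each having either a real weight (a \emph{soft} formula) or the weight $\infty$ (a \emph{hard} formula).
A world that violates a grounding of a hard formula has weight zero.
In any other world, each true grounding of a soft formula with weight $\lambda$ contributes a factor $e^\lambda$.
Normalizing gives a distribution $\Prn$ on the worlds with domain $[n]$.
We always assume that the hard formulas are satisfiable for every $n$.

\begin{definition}
An MLN is \emph{plain} if its formulas are quantifier-free and use only the variables $x$ and $y$, and no hard formula mentions a predicate $Pred_d$.
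\end{definition}

Let $Z_n$ be the total weight of the worlds ordered as $1<2<\dots<n$.
All orderings contribute equally, so the partition function is $n!\,Z_n$ \citep{TK23}.

\subsection{Cells and Sequence Models}
A \emph{cell} assigns truth values to all atoms in a single variable.
It is \emph{valid} if it agrees with the reserved predicates and satisfies the hard formulas with $y=x$.
Number the valid cells of a plain MLN by $1,\dots,p$.
Reading the cells of a world along its order gives a word $u\in[p]^n$.
Its \emph{p-vector} $\V k(u)\in\Nat^p$ counts the occurrences of each letter.

Once $u$ is fixed, the remaining atoms of different pairs of elements can be summed out independently.
Let $w_a>0$ be the weight of the groundings on a single element of cell $a$.
Let $r_{ab}\ge0$ be the sum for a pair at distance more than $\kappa$ whose earlier element has cell $a$ and whose later element has cell $b$.
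The hard formulas allow the same truth assignments at every distance.
Hence, at a distance $d\le\kappa$, the sum equals $r_{ab}\,g^{(d)}_{ab}$ for some $g^{(d)}_{ab}>0$.
The worlds with the word $u$ thus have total weight
\begin{equation}\label{eq:W}
W(u)=G(u)\prod_{i}w_{u_i}\prod_{i<j}r_{u_iu_j},
\qquad\text{where}\quad
G(u)=\prod_{0<j-i\le\kappa}g^{(j-i)}_{u_iu_j}.
\end{equation}

\begin{definition}
A \emph{sequence model} is a tuple $\theta=(w,r,g)$ with $w_a>0$, $r_{ab}\ge0$ and $g^{(d)}_{ab}>0$.
Letters $a$ and $b$ \emph{commute} if $r_{ab}=r_{ba}$.
The model is \emph{$\Lambda$-regular} if all $g^{(d)}_{ab}$ and all non-zero $r_{ab}$ lie in $[1/\Lambda,\Lambda]$, and $r_{ab}>r_{ba}>0$ implies $r_{ab}/r_{ba}\ge1+1/\Lambda$.
\end{definition}

Every sequence model is $\Lambda$-regular for some integer $\Lambda$.
The parameter only serves to make our estimates uniform in $\theta$.
Note that inserting a letter into $u$ changes $G(u)$ by a factor bounded in terms of $\kappa$ and $\Lambda$.

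Given a partition of $[p]$ into classes $\Pi_1,\dots,\Pi_s$ and a vector $\V n\in\Nat^s$, let $Z(\V n)$ be the total weight of the words that have $n_i$ letters from $\Pi_i$ for each $i$.
With a single class, we recover $Z_n$.
With singleton classes, we obtain
\[
T[\V k]=\sum_{u:\ \V k(u)=\V k}W(u),
\]
which for $G=1$ is the table computed by \iwfomc.

\subsection{Definable Functions}
Let $\Rexp=(\Real,<,+,\cdot,\exp)$.
A function is \emph{definable} if its graph is described by a first-order formula over \Rexp{} without parameters.
Real weights will be passed to such functions as arguments.
Definable functions are closed under arithmetic, $\exp$, $\ln$, definable case distinctions, limits and derivatives.
We use three facts.

\begin{enumerate}
\item[(D1)] \Rexp{} is o-minimal \citep{Wilkie96}: every subset of the line defined by a formula with parameters is a finite union of points and intervals.
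Hence, if all arguments of a definable function but one are fixed, the line splits into finitely many points and intervals such that on each interval the function is $C^1$ and monotone.
The number of pieces is bounded independently of the fixed arguments.
The same holds in elementary extensions of \Rexp{} \citep{vdD98}.

\item[(D2)] In an elementary extension of \Rexp, any value of a definable function at a tuple $\V t$ is a coordinate of a non-singular solution $\V y=(y_1,\dots,y_m)$ of a system $P_j(\V t,\V y,e^{\V t},e^{\V y})=0$, $j\in[m]$.
Here the $P_j$ are integer polynomials and exponentials are taken coordinatewise \citep{Wilkie96,JW08}.

\item[(D3)] If Schanuel's conjecture holds, then the first-order theory of \Rexp{} is decidable \citep{MW96}.
\end{enumerate}
Only our decidability claim depends on (D3).

\subsection{Counting Walks}\label{sec:best}
We also need the BEST theorem \citep{AEB51} in the following form.
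The \emph{shape} of a walk in a finite directed multigraph consists of its first vertex, its last vertex, the set of visited vertices, and the last edge by which it leaves each visited vertex other than the last vertex.
These edges form a tree, and there are finitely many shapes.

Fix a shape, and let $\V e$ count the edge traversals other than those last exits.
The possible vectors $\V e$ are exactly the non-negative integer vectors on the edges between visited vertices that satisfy flow conservation when the tree is added.
This condition has the form $A\V e=\V c$, where $A$ is an incidence matrix and $\V c$ is an integer vector determined by the shape.
The number of walks with the given shape and vector is
\[
\prod_v\binom{|\V e_v|}{\V e_v},
\]
where $\V e_v$ is the restriction of $\V e$ to the edges leaving $v$.

\section{Approach}
The proof of our main result has three steps.
First, we show that words with a bounded number of phases carry at least half of the weight.
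Second, we show that integrals and certain lattice sums of definable functions are definable up to a constant factor.
Third, we write the weight of the words with few phases as such a sum.
Throughout this section, constants in statements about sequence models depend only on $p$, $\kappa$ and $\Lambda$.

\subsection{Bounding the Number of Phases}
We begin by showing that two non-commuting letters rarely alternate.
It is essential that the bound does not depend on the length of the word.

\begin{lemma}\label{l:alt}
Let $a$ and $b$ be non-commuting letters of a $\Lambda$-regular model, and let $\beta=\ln(1+1/\Lambda)$.
For all $\V k$ and $L\ge1$, the words with p-vector $\V k$ that contain $a^{L+1}b^{L+1}a^{L+1}b^{L+1}$ as a (not necessarily contiguous) subsequence have total weight at most $e^{O(L)-\beta L^2}\,T[\V k]$.
\end{lemma}

\begin{proof}
We may assume that $r_{aa},r_{ab},r_{ba},r_{bb}>0$, since otherwise all these words have weight zero.
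Put $q=r_{ba}/r_{ab}$, so that $|\ln q|\ge\beta$, and put $(c_1,c_2,c_3,c_4)=(a,b,a,b)$.

Consider vectors $\V t\in\Nat^4$ with $t_1+t_3=t_2+t_4=2L$.
Let $E(\V t)$ be the set of words with p-vector $\V k$ that can be written as
\[
v_1c_1\,v_2c_2\,v_3c_3\,v_4c_4\,v_5,
\]
where $v_i$ contains exactly $t_i$ occurrences of $c_i$ for $i\le4$.
Such a factorization is unique, as it can be found by scanning from the left.
The words in the statement form the set $E(L,L,L,L)$.

Deleting the occurrences of $c_i$ from $v_i$, for each $i\le4$, leaves a factorized word $\sigma$, which we call the \emph{frame}.
The set of possible frames is the same for all our vectors $\V t$, because we always delete $2L$ letters $a$ and $2L$ letters $b$.
A word of $E(\V t)$ with frame $\sigma$ is given by choosing, for each $i\le4$, a multiset of $t_i$ gaps in the $i$-th factor of $\sigma$, including the gaps at its ends.

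Assign to each gap of the $i$-th factor the product of $w_{c_i}$ and all $r$-factors between a letter $c_i$ in that gap and the letters of $\sigma$.
Let $\V x_i$ be the vector of these non-negative numbers.
Among the inserted letters, there are $\binom{2L}{2}$ pairs $aa$, equally many pairs $bb$, and $4L^2$ mixed pairs.
Exactly $t_2t_3$ of the mixed pairs have $b$ before $a$.
The insertions change $G$ by a factor $e^{\pm O(L)}$.
Hence, the words of $E(\V t)$ with frame $\sigma$ have total weight
\[
Z_\sigma(\V t)=e^{\pm O(L)}\,\gamma_\sigma\,q^{t_2t_3}\prod_{i=1}^4h_{t_i}(\V x_i),
\]
where $\gamma_\sigma\ge0$ does not depend on $\V t$.

If $q>1$, take $\V t'=(0,2L,2L,0)$ and $\V t''=(2L,0,0,2L)$.
If $q<1$, take $\V t'=(2L,2L,0,0)$ and $\V t''=(0,0,2L,2L)$.
In both cases,
\[
q^{t'_2t'_3+t''_2t''_3}\ge e^{2\beta L^2}q^{2L^2}.
\]
A monomial of degree $2L$ splits into two monomials of degree $L$ in at most $4^L$ ways, so $h_L(\V x_i)^2\le4^Lh_{2L}(\V x_i)h_0(\V x_i)$.
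Therefore,
\[
Z_\sigma(L,L,L,L)\le e^{O(L)-\beta L^2}\sqrt{Z_\sigma(\V t')Z_\sigma(\V t'')}
\le e^{O(L)-\beta L^2}\,\frac{Z_\sigma(\V t')+Z_\sigma(\V t'')}{2}.
\]
We sum over $\sigma$ and use that $E(\V t')$ and $E(\V t'')$ each have weight at most $T[\V k]$.
\end{proof}

Let us now cut a word into phases.
We scan it from the left and maintain a set $S$ of letters, which is initially empty.
A position is a \emph{marker} if its letter $a$ is not in $S$.
If $a$ commutes with all of $S$, we add it to $S$.
Otherwise, we \emph{reset} $S$ to $\{a\}$.

Let $a_j$ be the letter at the $j$-th marker, and let $S_j$ be the set just after it.
We call $(a_1,S_1,\dots,a_R,S_R)$ the \emph{pattern} of the word.
The letters of each $S_j$ commute pairwise, and $a_{j+1}\notin S_j$.
The words with this pattern are exactly the words
\begin{equation}\label{eq:pattern}
a_1u_1\,a_2u_2\cdots a_Ru_R\qquad\text{with }u_j\in S_j^*,
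\end{equation}
and each of them has only one such factorization.

\begin{theorem}\label{th:phases}
There are constants $C,c>0$, computable from $p$, $\kappa$ and $\Lambda$, such that in every $\Lambda$-regular model and for all $\V k$ and $R$, the words with p-vector $\V k$ and more than $R$ markers have total weight at most $Ce^{-cR^2}\,T[\V k]$.
\end{theorem}

\begin{proof}
The set $S$ has at most $p$ elements, so such a word has at least $R/p-1$ resets.
A reset at a letter $b$ is caused by a letter $a$ that does not commute with $b$ and occurs at or after the previous reset, if there is one.
Taking every second reset gives such pairs in disjoint intervals.
Hence, the word contains $(ab)^N$ as a subsequence for some non-commuting $a,b$ and some $N\ge(R/p-1)/(2p^2)$.
For large $R$, apply Lemma~\ref{l:alt} with $L=\lfloor(R/p-1)/(8p^2)\rfloor-1$ and sum over the pairs $(a,b)$.
Small $R$ are covered by the choice of $C$.
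\end{proof}

\subsection{Integrals and Sums of Definable Functions}
Integration does not preserve definability, but it does so up to a constant factor.
In this subsection, constants may depend on the given function and matrix, but not on the arguments.
We allow definable functions to take the value $\infty$.

\begin{lemma}\label{l:int}
For every definable function $f(\V t,\V x)\ge0$, there is a definable function $F$ such that
\[
\int f(\V t,\V x)\,d\V x\asymp F(\V t)\qquad\text{for all }\V t.
\]
A formula for $F$ can be computed from one for $f$ with an oracle for the theory of \Rexp.
\end{lemma}

\begin{proof}
By Tonelli's theorem, it suffices to integrate over a single variable $x$.
By (D1), the set where $f(\V t,\cdot)=\infty$ is finite or contains an interval, so we may assume that $f$ is finite.
Say that a definable function $g$ \emph{works at $(\V t,x)$ with constant $N$} if $g(\V t,\cdot)$ is $C^1$ near $x$ and $f/N\le|\partial g/\partial x|\le Nf$ at $(\V t,x)$.

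\medskip\noindent
\emph{Claim.} There are an integer $N$ and definable functions $g_1,\dots,g_N$ such that, for every $\V t$ and all but finitely many $x$ with $f(\V t,x)>0$, one of them works with constant $N$.
\medskip

The claim implies the lemma.
By (D1), the set where $f(\V t,\cdot)>0$ splits into boundedly many points and intervals such that on each interval a single $g_i$ works and is monotone.
Let $F(\V t)$ be the sum, over these intervals, of the absolute differences between the limits of $g_i$ at the two ends.
This function is definable and within a factor $N$ of the integral.
For given $g_1,\dots,g_N$, the claim is a first-order sentence, and so is a bound on the number of pieces.
Thus, with the oracle, we can find them by enumeration.

Suppose that the claim fails.
By compactness, an elementary extension of \Rexp{} contains a point $(\V t,x)$ such that $f(\V t,x)>0$, no definable function works there with any integer constant, and $x$ is not the value of a definable function at $\V t$.
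Let $\mathcal K$ be the field of values of definable functions at $\V t$, and let $\mathcal L$ be the field of their values at $(\V t,x)$.
Since $x\notin\mathcal K$, any formula over $\mathcal K$ that holds at $x$ holds on an open interval around $x$ with ends in $\mathcal K\cup\{\pm\infty\}$.
Hence, differentiation with respect to $x$ is a well-defined derivation on $\mathcal L$, and it vanishes on $\mathcal K$.

For $a,b\in\mathcal L$, write $a\preceq b$ if $|a|\le N|b|$ for some $N\in\Nat$.
Write $a\asymp b$ if $a\preceq b\preceq a$, and $a\prec b$ if $b\preceq a$ fails.
We abbreviate $f(\V t,x)$ to $f$, so our assumption is that no $g\in\mathcal L$ has $g'\asymp f$.
Put $b^\dagger=b'/b$.
Call a non-zero $b\in\mathcal L$ \emph{new} if $b\not\asymp c$ for all $c\in\mathcal K$.
We need two observations.

\begin{enumerate}
\item[(A)] \emph{If $a\preceq1$ and $b$ is new, then $a'\prec b^\dagger$. In particular, $b^\dagger\ne0$.}

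Otherwise, $|a|\le N$ and $|b^\dagger|\le N|a'|$ for some $N$.
These inequalities hold on an interval as above, on which we may assume that $a$ and $b$ are $C^1$, that $a$ is monotone and that $b\neq0$.
By the mean value theorem, $\ln|b|$ varies by at most $2N^2$ there.
The interval contains a point of $\mathcal K$, where $b$ takes a value in $\mathcal K$.
So $b$ is not new.

\item[(B)] \emph{If $a$ and $b$ are new and $a^\dagger\prec b^\dagger$, then $(a^\dagger/b^\dagger)^\dagger\prec b^\dagger$.}

Indeed, $\rho=a^\dagger/b^\dagger\preceq1$, so (A) gives $\rho'\prec a^\dagger=\rho\,b^\dagger$.
\end{enumerate}

Define $f_0=f$, $z_i=f_i^\dagger$ and $f_{i+1}=f/z_i$.
By induction, every $f_i$ is new, so the sequence is well defined.
Indeed, if $f_0\asymp c\in\mathcal K$, then $(cx)'\asymp f$, and if $f_{i+1}\asymp c\in\mathcal K$, then $(c\ln|f_i|)'\asymp f$.
Moreover, $z_{i+1}\not\asymp z_i$, because $f_{i+1}'=fz_{i+1}/z_i$.

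From $z_{i+1}=f^\dagger-z_i^\dagger$, we get
\[
z_{i+2}-z_{i+1}=(z_i/z_{i+1})^\dagger.
\]
If $z_i\prec z_{i+1}$, then (B) yields $z_{i+2}\asymp z_{i+1}$, which we have just excluded.
Therefore, $z_0\succ z_1\succ z_2\succ\cdots$.

Let $\mu$ be a finite product of integer powers of the $f_i$ in which some exponent is non-zero, and let $i$ be the least index with a non-zero exponent.
Then $\mu^\dagger\asymp z_i$.
If $\mu\asymp c\in\mathcal K$, then (A) applied to $\ln|\mu/c|$ and $f_i$ gives $\mu^\dagger\prec z_i$, which is impossible.
So $\mu$ is new.
Thus, no two terms of a non-zero polynomial over $\mathcal K$ in the $f_i$ are related by $\asymp$, and the largest term cannot cancel.
The elements $f_0,f_1,\dots$ are therefore algebraically independent over $\mathcal K$.

On the other hand, take a system for $f$ as in (D2).
Its non-singular solutions are isolated, so there are finitely many of them by o-minimality, and the coordinates of $\V y$ lie in $\mathcal L$.
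Differentiating the equations and solving for $\V y'$ shows that the field $\mathcal K(x,\V y,e^x,e^{\V y})$ is closed under the derivation.
This finitely generated extension of $\mathcal K$ contains all the $f_i$, a contradiction.
\end{proof}

To pass from integrals to sums, we must exclude sharp peaks between lattice points.

\begin{definition}
A family of real functions $f(\V t,\cdot)$ on $\Real_{\ge0}^d$ is \emph{nearly convex} if there is a constant $D$ such that
\[
f\Big(\V t,\sum_i\lambda_i\V x_i\Big)\le\sum_i\lambda_if(\V t,\V x_i)+D
\]
for every convex combination of points at mutual distance at most $2$.
\end{definition}

Functions with uniformly bounded second derivatives are nearly convex, however large their gradients are.
So are functions that vary by $O(1)$ over bounded distances, and so are sums of nearly convex functions.
For example, Stirling's formula gives $m!\asymp e^{\ell(m)}$ on $\Nat$, where $\ell(x)=(x+\frac12)\ln(x+1)-x$.
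Hence,
\begin{equation}\label{eq:H}
\binom{|\V m|}{\V m}\asymp e^{H(\V m)},\qquad\text{where}\quad H(\V x)=\ell(|\V x|)-\sum_i\ell(x_i).
\end{equation}
The function $H$ is definable and has bounded second derivatives on $\Real_{\ge0}^d$.

\begin{lemma}\label{l:sum}
Let $A$ be a totally unimodular matrix, and let $f(\V t,\V x)$ be definable.
There is a definable function $F$ such that, on any set of arguments $\V t$ for which $f$ is nearly convex and for all integer vectors $\V c$,
\[
\sum_{\V m\in\Nat^d:\ A\V m=\V c}e^{f(\V t,\V m)}\asymp F(\V t,\V c).
\]
\end{lemma}

\begin{proof}
We omit $\V t$.
For $J\subseteq[d]$, let $P_J$ be the set of real $\V x\ge0$ with $A\V x=\V c$ and support contained in $J$.
It lies in a translate of the space $V_J$ of vectors in the kernel of $A$ with support contained in $J$.
Let $I_J$ be the integral of $e^f$ over $P_J$ with respect to the Lebesgue measure of that translate, which is a unit mass if $V_J=\{0\}$.
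By Lemma~\ref{l:int}, it suffices to show that our sum is $\asymp\sum_JI_J$.

Let $\V m$ be an integer solution with support exactly $J$.
For $\V v\in V_J$ of norm at most $1$, both points $\V m\pm\V v$ lie in $P_J$, and
\[
e^{f(\V m)}\le e^D\,\frac{e^{f(\V m+\V v)}+e^{f(\V m-\V v)}}{2}.
\]
Integrate over $\V v$ and sum over $\V m$.
Every point is within distance $1$ of boundedly many integer points, so the sum is $O(\sum_JI_J)$.

Conversely, any $\V x\in P_J$ lies in the polytope $\{\V y:A\V y=\V c,\ \lfloor\V x\rfloor\le\V y\le\lceil\V x\rceil\}$.
Its vertices are integral because $A$ is totally unimodular \citep{Sch86}.
Hence, $e^{f(\V x)}\le e^De^{f(\V m)}$ for some non-negative integer solution $\V m$ within distance $1$ of $\V x$.
Integrating over $\V x$ bounds $I_J$ by a constant multiple of the sum.
\end{proof}

\subsection{The Order of Magnitude of the Partition Function}
Inside a phase, only the factor $G$ depends on the order of the letters.
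For a non-empty $S\subseteq[p]$ and $\V m\in\Nat^S$, let $U_S(\V m)$ be the average of $G(u)$ over the words with p-vector $\V m$.

\begin{lemma}\label{l:block}
There is a definable function $f_S(\theta,\V x)$, nearly convex over the $\Lambda$-regular models $\theta$, such that $U_S(\V m)\asymp e^{f_S(\theta,\V m)}$ for these models.
\end{lemma}

\begin{proof}
Insert the letter $a$ into a uniformly random gap of a uniformly random word with p-vector $\V m$.
The result is a uniformly random word with p-vector $\V m+\vd_a$.
Hence, $U_S(\V m+\vd_a)\asymp U_S(\V m)$, so $\ln U_S$ is Lipschitz.
It follows that, for every real $\V x$ within distance $1$ of $\V m$,
\[
U_S(\V m)\asymp\sum_{\V m'\in\Nat^S}U_S(\V m')\,e^{-\|\V m'-\V x\|_2^2}
\asymp\sum_{u\in S^*}G(u)\,e^{-H(\V k(u))-\|\V k(u)-\V x\|_2^2}.
\]

The words shorter than $\kappa$ contribute finitely many definable terms to the last sum.
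The other words are walks in the de Bruijn graph, whose vertices record the last $\kappa$ letters.
Fix the shape of the walk, as in Section~\ref{sec:best}.
Then $\ln G(u)$ and $\V k(u)$ are affine functions of $\V e$.
By Equation~\ref{eq:H}, the contribution of the shape is, up to a constant factor,
\[
\sum_{\V e\ge0:\ A\V e=\V c}\exp\Big(\sum_vH(\V e_v)+\ln G-H(\V k)-\|\V k-\V x\|_2^2\Big).
\]
The exponent has bounded second derivatives in $\V e$, and incidence matrices are totally unimodular.
Lemma~\ref{l:sum} therefore gives a definable function of $(\theta,\V x)$ that is $\asymp U_S(\V m)$ whenever $\V x$ is within distance $1$ of $\V m$.
Let $f_S$ be its logarithm.
Since $\ln U_S$ is Lipschitz, $f_S$ varies by $O(1)$ over bounded distances, so it is nearly convex.
\end{proof}

\begin{theorem}\label{th:main}
Fix integers $p$, $\kappa$, $\Lambda$ and a partition of $[p]$ into $s$ classes.
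There is a definable function $F$ such that
\[
Z(\V n)\asymp F(\theta,\V n)
\]
uniformly over all $\Lambda$-regular sequence models $\theta$ and all $\V n\in\Nat^s$.
A formula for $F$ can be computed with an oracle for the theory of \Rexp.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:phases}, we can compute a bound such that the words with at most that many markers carry at least half of every $T[\V k]$, and hence at least half of $Z(\V n)$.
These words have finitely many patterns, so it suffices to treat a single pattern.

Write its words as in Equation~\ref{eq:pattern}, and let $\V m=(\V m_1,\dots,\V m_R)$ with $\V m_j=\V k(u_j)$.
The letters of each $S_j$ commute, so the product of the $w$-factors and $r$-factors in Equation~\ref{eq:W} depends only on $\V m$.
Distinguish cases according to which $r_{ab}$ vanish and whether each entry of $\V m$ is $0$, $1$, or at least $2$.
In each case, the product is either identically zero or equal to $e^{Q(\V m)}$ for a quadratic polynomial $Q$.
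The coefficients of $Q$ are definable in $\theta$, and those of degree two are bounded.

The factor $G$ of the whole word is $\asymp\prod_jG(u_j)$.
By Equation~\ref{eq:H} and Lemma~\ref{l:block}, a non-zero case thus contributes, up to a constant factor,
\[
\sum_{\V m}\exp\Big(Q(\V m)+\sum_{j=1}^R\big(H(\V m_j)+f_{S_j}(\theta,\V m_j)\big)\Big).
\]
The exponent is definable and nearly convex.
Substitute the entries fixed to $0$ or $1$, and shift the others by $2$.
The sum then ranges over the non-negative integer solutions of one equation for each class $\Pi_i$.
Every variable occurs in exactly one equation, with coefficient $1$, so the matrix is totally unimodular.
Lemma~\ref{l:sum} applies, and we add up the resulting functions.
The oracle is needed only in Lemma~\ref{l:int}.
\end{proof}

\begin{corollary}
For every plain MLN, $\lim_{n\to\infty}n^{-2}\ln Z_n$ exists.
For any two plain MLNs, the ratio of their partition functions tends to zero, tends to infinity, or stays between two positive constants.
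\end{corollary}

\begin{proof}
By (D1), a definable function of $n$ with real parameters has a limit in $[-\infty,\infty]$.
Apply this to $n^{-2}\ln F$, which is bounded by Equation~\ref{eq:W}, and to the ratio of the two functions $F$.
\end{proof}

\subsubsection*{Worked Examples}
Every sequence model with $G=1$ comes from a plain MLN.
We describe the letters by unary predicates and give $a(x)$ the weight $\ln w_a$.
The formula $a(x)\wedge b(y)\wedge(x<y)$ gets the weight $\ln r_{ab}$, or is forbidden if $r_{ab}=0$.

First, take two letters with $w_1=\frac12$, $r_{11}=\frac14$ and all other parameters equal to $1$.
Then
\[
Z_n=\sum_k\binom nk2^{-k^2}=2^{(1/4+o(1))\log_2^2n}.
\]
Thus, functions of the form $n^\gamma e^{\alpha n^2+\beta n}$ would not suffice in Theorem~\ref{th:main}.

Next, take three letters with
\[
w=(e^{-1},e^{-2},1),\qquad
r=\begin{pmatrix}e^{-2}&e^{2\sqrt2}&0\\0&e^{-4}&0\\0&0&1\end{pmatrix}.
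\]
The only words of positive weight are $3^n$, which has weight $1$, and $1^i2^j$, which has weight $e^{-(i-\sqrt2j)^2}$.
Hence,
\[
Z_n=1+\vartheta(n)+o(1),\qquad\text{where}\quad\vartheta(x)=\sum_{j\in\mathbb Z}e^{-(x-(1+\sqrt2)j)^2}.
\]
The function $\vartheta$ is continuous and has the irrational period $1+\sqrt2$.
It is not constant, since its Fourier coefficients are values of a Gaussian.
The probability that a given element has cell $3$ is $1/Z_n$, which therefore converges along no arithmetic progression.
In particular, the constant factor in Theorem~\ref{th:main} cannot be replaced by $1+o(1)$.

\section{Inference on Large Domains}
Let us now turn to probabilities.
We first treat ground queries, then queries about the whole sequence, and finally networks with quantifiers.

\begin{definition}
A sequence of probabilities \emph{obeys the trichotomy} if it tends to $0$, tends to $1$, or eventually stays in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$.
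\end{definition}

\subsection{Ground Queries}
A \emph{ground query} is a Boolean combination of ground atoms about fixed distinct domain elements $A_1,\dots,A_m$.

\begin{theorem}\label{th:ground}
For every plain MLN and every ground query $\phi$, the sequence $\Prn(\phi)$ obeys the trichotomy.
If Schanuel's conjecture holds, then there is an algorithm that determines which case occurs, given $\phi$ and a plain MLN whose soft weights are rational numbers or logarithms of positive rational numbers.
\end{theorem}

\begin{proof}
By symmetry, the positions of $A_1,\dots,A_m$ in the order are uniformly random and independent of the word of cells.
Two of them are within distance $\kappa$ with probability $O(1/n)$.
Hence, we may replace all predecessor atoms in $\phi$ by false.

Condition on the word and on these positions.
The conditional probability of $\phi$ takes finitely many values.
Whether it is zero depends only on the cells and the relative order of the $A_i$, because the hard formulas do not mention predecessors.
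Therefore,
\[
\Prn(\phi)\asymp\frac{1}{n(n-1)\cdots(n-m+1)\,Z_n}\sum_v\sum_{u\in[p]^n}N_v(u)\,W(u),
\]
where $v$ ranges over a computable set of words of length $m$, and $N_v(u)$ counts the occurrences of $v$ as a subsequence of $u$.

Fix $v$, and add new letters $\hat1,\dots,\hat m$ to the sequence model.
The letter $\hat\imath$ has the same parameters as $v_i$, except that $r_{\hat\jmath\hat\imath}=0$ for $i<j$.
Put the old letters into one class and each new letter into a class of its own.
The inner sum is then $Z(n-m,1,\dots,1)$ for the new model.

By Theorem~\ref{th:main}, $\Prn(\phi)\asymp F(\theta,n)$ for a definable function $F$.
By (D1), $F(\theta,n)$ has a limit.
If the limit is zero, then $\Prn(\phi)\to0$, and otherwise $\liminf\Prn(\phi)>0$.
Applying this to both $\phi$ and $\neg\phi$ proves the trichotomy.

For weights of the stated form, the entries of $\theta$ are definable.
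With an oracle for the theory of \Rexp, we can find $\Lambda$, construct $F$ and ask whether its limit is zero.
Under Schanuel's conjecture, (D3) implements the oracle.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} is uniform in $\theta$, so it also applies to some rescaled weights, such as the weights $\lambda/n$ of \citet{Mittal19}.
Suppose that the soft weights of a plain MLN are bounded definable functions of $n$, and that its formulas may mention predecessors but not $\le$.
Then all cells commute, and a single $\Lambda$ serves for all $n$.
The proof of the trichotomy above applies without change.
\end{remark}

\subsection{Monadic Second-Order Queries}
A monadic second-order sentence can say that $n$ is even.
For such queries, we must therefore pass to residue classes.

\begin{theorem}\label{th:mso}
Consider a plain MLN and a monadic second-order sentence $\phi$ over the order and the unary predicates.
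There is an integer $M\ge1$ such that $\Prn(\phi)$ obeys the trichotomy along each residue class of $n$ modulo $M$.
\end{theorem}

\begin{proof}
The words satisfying $\phi$ are accepted by a deterministic finite automaton \citep{Buchi60}.
Let its states also record the last $\kappa$ letters, so that $G(u)$ is a product of weights of the traversed edges.
Denote by $Y_{n,R}$ the total weight of the accepted words of length $n$ with at most $R$ markers.

Fix a pattern as in Equation~\ref{eq:pattern}.
Each $u_j$ is a walk along the edges labeled by $S_j$.
Fix its shape, and fix whether each letter occurs in it $0$, $1$, or at least $2$ times.
These choices determine whether the word is accepted and whether its weight is zero.
The vector $\V e$ of the walk $u_j$ then ranges over a semilinear set taken from a finite list that does not depend on $R$.

Every semilinear set is a finite disjoint union of sets $\{\V e_0+\sum_iy_i\V v_i:y_i\in\Nat\}$ with linearly independent non-negative integer vectors $\V v_i$ \citep{ES69,Ito69}.
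Let $M$ be a common multiple of all the numbers $|\V v_i|$ arising from our list.
By splitting each $y_i$ according to its residue modulo $M/|\V v_i|$, we may assume that $|\V v_i|=M$ for all $i$.

Choose one of these sets for every $j$, and collect all the variables into a vector $\V y$.
The word has length $n$ exactly when $|\V y|=(n-n_0)/M$, where $n_0$ is a constant.
By Section~\ref{sec:best} and Equation~\ref{eq:H}, the weight belonging to $\V y$, unless it is identically zero, is $\asymp e^{f(\V y)}$ for a function $f$ that is definable in $(\theta,\V y)$ and has bounded second derivatives.
Lemma~\ref{l:sum} and Theorem~\ref{th:main} now show that, for each fixed $R$ and each residue class modulo $M$, the ratio $Y_{n,R}/Z_n$ is within a constant factor of a definable function of $(\theta,n)$.

Fix a residue class.
If the ratio is eventually bounded away from zero for some $R$, then so is $\Prn(\phi)$.
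Otherwise, it tends to zero for every $R$.
Theorem~\ref{th:phases} then gives $\limsup\Prn(\phi)\le Ce^{-cR^2}$ for every $R$, so $\Prn(\phi)\to0$.
The same automaton and the same $M$ serve for $\neg\phi$.
\end{proof}

\subsection{Networks with Quantifiers}
For inference at a given domain size, existential quantifiers are harmless, because they can be removed by Skolemization with negative weights \citep{VMD14}.
In the limit, they make a real difference.
In the rest of this section, formulas use two variables and no predecessor relations, and they may contain unnested quantifiers.

\begin{example}
Let hard formulas say that $S$ is an initial segment of the order, that $B$ holds for all elements or for none, and that
\[
\exists y:S(y)\wedge\big(R_1(x,y)\vee(B(x)\wedge R_2(x,y))\big).
\]
Give $S(x)\wedge S(y)$ the weight $-\ln2$, and give $S(x)\wedge S(y)\wedge B(x)$ the weight $-3\ln2$.
Put $\alpha_k=2^{-k^2}(1-2^{-k})^n$.
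Up to a common factor, the worlds with $|S|=k$ have weight $\alpha_k$ if $B$ is false and $\alpha_{2k}$ if $B$ is true.

The ratio $\alpha_{k+1}/\alpha_k=2^{-2k-1}\big(1+\frac1{2^{k+1}-2}\big)^n$ decreases with $k$.
For $n=2j\cdot2^j$, it equals $e^{(2-2\ln2)j+O(1)}\to\infty$ at $k=j-1$ and $e^{(1-2\ln2)j+O(1)}\to0$ at $k=j$.
Hence, $\alpha_j$ dominates the sum of all other terms.
The probability of $B(A_1)$ tends to $\frac12$ along even $j$ and to $0$ along odd $j$, so the trichotomy fails.
\end{example}

The order lets us go much further.
An element can use its neighbors in random relations to test an equation about the labels that precede it.
We will make a gap between labeled elements attract many blank elements exactly when the test succeeds.

\begin{theorem}\label{th:undec}
Given a two-counter machine, one can compute an MLN with two variables, unnested quantifiers and no predecessor relations, whose soft weights are logarithms of rational numbers, together with a ground atom $\phi$, such that
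\[
\lim_{n\to\infty}\Prn(\phi)=
\begin{cases}
1&\text{if the machine halts from zero counters},\\
0&\text{otherwise}.
\end{cases}
\]
Hence, for such networks, no algorithm approximates the limit with an error below $\frac12$, even when the limit is promised to exist.
\end{theorem}

\begin{proof}
\emph{The machine.}
We use nondeterministic automata with integer counters.
Each transition adds a constant vector to the counters, and each state requires some set of counters to be zero.
Such automata simulate two-counter machines, whose halting problem is undecidable \citep{Minsky67}.
The only missing operation is a check that a counter is non-negative after a decrement.
For that, we move any number of units from it to a scratch counter and require it to be zero.
Then we move any number of units back and require the scratch counter to be zero.

Subdivide the transitions so that none is a self-loop.
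Attach to the initial state $s_0$ and to the halting state a cycle of length two through a fresh state, with no effects and no requirements.
We may assume that $s_0$ and the halting state have no requirements either.
Call the two transitions of the cycle at the halting state \emph{final}.
Now there are runs of every length, and some run contains a final transition if and only if the machine halts.

Let $\Sigma$ be the set of transitions.
Call $\V k\in\Nat^\Sigma$ \emph{consistent} if there is a state $s$ such that
\[
\sum_{a\in\Sigma}k_a(\vd_{\mathrm{head}(a)}-\vd_{\mathrm{tail}(a)})=\vd_s-\vd_{s_0}
\]
and $\V k$ has zero net effect on the counters required to be zero at $s$.
As there are no self-loops, induction on the length shows that $v\in\Sigma^*$ is a run exactly when the p-vectors of all its prefixes are consistent.

Put $\xi_a=2^{-k_a}$.
An integer linear equation in $\V k$ is equivalent to the vanishing of a binomial in $\boldsymbol\xi$ with integer coefficients.
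Sum the squares of these binomials for each state $s$, and multiply over the states.
We obtain an integer polynomial $P$, of degree at most $D$ in each variable, such that $P(\boldsymbol\xi)=0$ if $\V k$ is consistent and $P(\boldsymbol\xi)\ge2^{-D|\V k|}$ otherwise.

\medskip\noindent
\emph{The network.}
Hard formulas give each element exactly one label from $\Sigma\cup\{Blank\}$.
We write $Final(x)$ for the statement that the label of $x$ is a final transition.
Introduce binary predicates $R_1,\dots,R_D$, and abbreviate
\[
E_{a,i}(x)\ :=\ \neg\exists y:(y<x)\wedge a(y)\wedge R_i(x,y).
\]
Suppose that the labels are fixed and the $R_i$ are uniformly random.
The events $E_{a,i}(x)$ depend on disjoint sets of atoms, so they are independent.
Their probabilities are $2^{-k_a}$, where $\V k$ counts the labels before $x$.

Obtain $\widetilde P$ from $P$ by replacing each power $\xi_a^j$ with $E_{a,1}\cdots E_{a,j}$.
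Its expectation is then $P(\boldsymbol\xi)$.
Choose a rational $\varepsilon>0$ with $\varepsilon|\widetilde P|\le\frac12$ on Boolean inputs.
Put $K=2|\Sigma|$, and choose an integer $N\ge1$ such that
\[
(|\Sigma|K)^k\,k\,2^{Dk}/\varepsilon\le2^{Nk}\qquad\text{for all }k\ge1.
\]
The soft formulas are:
\begin{itemize}
\item for each Boolean vector $\V b$, the formula saying that $x$ is blank and that the $E_{a,i}(x)$ have the truth values $\V b$, with weight $\ln(1-\varepsilon\widetilde P(\V b))$;
\item $\neg Blank(x)\wedge\neg Blank(y)$, with weight $-4N\ln2$;
\item $Final(x)$, with weight $\ln K$.
\end{itemize}
Finally, add the hard formula $Halt(x)\Leftrightarrow\exists y:Final(y)$, and let $\phi=Halt(A_1)$.

\medskip\noindent
\emph{The limit.}
Let $v\in\Sigma^k$ be the sequence of non-blank labels, and let $\mathrm{fin}(v)$ be the number of its final transitions.
Summing over the $R_i$ and over the positions of the blank elements shows that the probability of $v$ is proportional to
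\[
2^{-4Nk^2}K^{\mathrm{fin}(v)}\,h_{n-k}(\eta_0,\dots,\eta_k).
\]
Here $\eta_j\in[\frac12,1]$ is the value of $1-\varepsilon P$ at the prefix of $v$ of length $j$.

If $v$ is a run, then all $\eta_j=1$ and the last factor is $\binom nk$.
Otherwise, some $\eta_j\le1-\varepsilon2^{-Dk}$.
Summing over the number of blanks in that gap bounds the last factor by
\[
\binom{n-1}{k-1}\sum_{i\ge0}\eta_j^i\le\binom nk\frac{k\,2^{Dk}}{\varepsilon n}.
\]

Put $\gamma_k=2^{-4Nk^2}\binom nk$.
The runs of length $k$ have total weight at least $\gamma_k$, and $\gamma_0=1$.
For $k\le\frac{\log_2n}{2N}$, the other words of length $k$ have total weight at most $\gamma_k2^{Nk}/n\le\gamma_k/\sqrt n$.
For larger $k$, all words of length $k$ together have weight at most
\[
\big(|\Sigma|Kn2^{-4Nk}\big)^k\le(|\Sigma|K/n)^k,
\]
and these bounds sum to $o(1)$.
Thus, $v$ is a run with probability tending to one.
Its length tends to infinity in probability, since for fixed $k$, the words of length at most $k$ have weight $O(n^k)=o(\gamma_{k+1})$.

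If the machine does not halt, then no run contains a final transition, and $\Prn(\phi)\to0$.
Otherwise, some run of length $k_0$ reaches the halting state.
For $k>k_0$, the runs of length $k$ with a final transition have weight at least $K^{k-k_0}\gamma_k$.
Those without one have weight at most $|\Sigma|^k\gamma_k=2^{-k}K^k\gamma_k$.
Hence, $\Prn(\phi)\to1$.
\end{proof}

\section{Conclusion}
For quantifier-free two-variable MLNs with a linear order and soft predecessor constraints, we described the partition function up to a constant factor.
We derived a trichotomy for the probabilities of ground queries, whose cases are decidable for rational weights under Schanuel's conjecture.
With unnested quantifiers, the trichotomy fails and the limits become uncomputable.
Our positive results do not cover counting quantifiers or hard constraints on predecessors.
We also leave open whether convergence itself is decidable for plain networks.

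\end{document}
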